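# Sliced ReLU attention at finite accuracy: Bounded rank via normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced ReLU attention of Vialard and Boufadène has no temperature: its normalization cancels any positive rescaling of the projected queries and keys. We ask how much of its context such a head can resolve. For all weights and all context lengths, we show that its attention matrix is within $\varepsilon$, in the $\ell^1$ norm of every row, of a matrix of rank about $\pi/\sqrt{8\varepsilon}$. We determine the worst-case rank up to $\pm1$: at accuracy $1\%$, it lies between 11 and 13. The limitation persists in deep networks. A network of any fixed size can copy $n$ bits only if the noise on its heads is $O(n^{-2})$, and this order is attained, whereas one softmax head tolerates constant noise. Finally, we show that a causal head can be run deterministically on an optimal cache of $\Theta(\varepsilon^{-1/2})$ tokens, however long the sequence.

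## 1 Introduction

Linear attention (Katharopoulos et al., 2020) avoids the quadratic cost of Transformers by passing the context through a summary of fixed size. Such a summary limits tasks like copying (Jelassi et al., 2024). Sliced ReLU attention (Vialard & Boufadène, 2025) appears to avoid this trade-off. It is computed exactly by sorting, and its matrix can have full rank. Its authors also give analogues of the expressivity theorems known for softmax (Yun et al., 2020; Furuya et al., 2024). Their proofs, however, work with the unnormalized kernel. The normalization is chosen empirically, and its optimal form is left open.

Compression has been studied closely for softmax attention, where the guarantees deteriorate as queries and keys grow (Liberty et al., 2026; Chen et al., 2026). Limitations common to all subquadratic architectures are known under complexity assumptions (Alman & Yu, 2025). The bounds below are unconditional and do not depend on the size of the queries or keys.

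The closest mathematical work concerns sketches of convex functions, where the order $\varepsilon^{-1/2}$ goes back to the approximation of planar convex sets (Dudley, 1974; Bronshtein, 1976). Andoni et al. (2020) reach this order in one pass for sums of ReLUs, with bounded data and additive error. Li et al. (2023) reach it, up to logarithms, for sums of absolute values with relative error. Their one-pass algorithm for relative error is randomized, and its memory grows with the stream. Cohen-Addad et al. (2025) make the number of machine words independent of the stream length, with randomization and a dependence $\varepsilon^{-2}$.

**Main contributions:** We show that the normalization imposes a limit on every sliced ReLU head, and we quantify it in three ways.

- Theorem 3.1 gives the worst-case approximate rank up to $\pm1$ for every $\varepsilon<1/2$. The results above give only orders of magnitude. Proposition 3.3 shows that the ReLU-bump head, the simplex normalization and softmax obey three other laws.
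- Theorem 3.5 separates sliced ReLU networks from softmax at every fixed depth, with arbitrary feed-forward maps, and finds the exact order of the noise threshold.
- Theorem 4.1 gives a deterministic one-pass cache of optimal order, with no logarithmic factor and no assumption on the keys.

**Perspectives:** We report no experiments. Our errors are additive and measured against the size of the values, as in fixed-point rounding. Floating-point errors would need a separate analysis. The noise threshold is sharp in the sequence length, but we do not determine its dependence on the number of heads.

## 2 Model

In this section, we recall the attention head and introduce two elementary tools. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Sliced ReLU attention

Given tokens $x_1,\dots,x_n\in\mathbb R^d$ and a projection $\Pi:\mathbb R^d\to\mathbb R$, write $q_i=\Pi Qx_i$, $k_j=\Pi Kx_j$ and $v_j=Vx_j$. Set
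$$D(q)=\sum_{l=1}^n|q-k_l|,\qquad A_j(q)=\frac{(q-k_j)_+}{D(q)},\qquad \mathcal A(q)=\sum_{j=1}^nA_j(q)(v_j-\bar v),$$
where $\bar v$ is the mean value and $0/0=0$. The head returns $\mathcal A(q_i)$ at token $i$, and its attention matrix is $A=(A_j(q_i))_{i,j}$.

For $d\ge2$, all lists of real queries and keys occur, so we treat them as arbitrary. The choice $k_j=j$, $q_i=i+1$ gives a triangular matrix of rank $n$. Row sums are at most $1$, and are at least $1/2$ for queries above the mean key.

### 2.2 Approximate rank

**Definition 2.1.** The $\varepsilon$-rank of $A$ is the least rank of a matrix $B$ with $\sum_j|A_{ij}-B_{ij}|\le\varepsilon$ for every $i$.

Replacing $A$ by $B$ changes every output by at most $\varepsilon R$, where $R=\max_j\|v_j-\bar v\|$ for any chosen norm. Our lower bounds use a classical argument from the theory of widths (Pinkus, 1985).

**Lemma 2.2.** Choose $m$ rows and $m$ disjoint groups of columns, and let $S_{ij}$ be the total weight of row $i$ on group $j$. If $\|Su\|_\infty>\varepsilon\|u\|_\infty$ for all $u\ne0$, the $\varepsilon$-rank is at least $m$. This condition on $S$ is open.

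*Proof.* A matrix $B$ of rank below $m$ annihilates a nonzero vector $u$ that is constant on each group and zero elsewhere. Then $\|(A-B)u\|_\infty>\varepsilon\|u\|_\infty$. Openness follows from compactness of the unit sphere. ∎

### 2.3 Spreading a key

Let $a<b$ and $k=(1-\tau)a+\tau b$, with $\tau\in[0,1]$. To *spread* $k$ on $\{a,b\}$ is to replace it by the keys $a$ and $b$, with masses $1-\tau$ and $\tau$. This increases $(q-k)_+$ by
$$G_{a,b}(k,q)=\frac{(\min(k,q)-a)\,(b-\max(k,q))}{b-a}\,\mathbf 1_{a<q<b}\ \ge0.\tag{1}$$
Since $|x|=2x_+-x$, it increases $|q-k|$ by $2G_{a,b}(k,q)$. The error in the denominator therefore controls the error in the numerator for all values at once.

## 3 Expressivity of sliced ReLU attention at finite accuracy

We first study a single head, then compare normalizations, and finally turn to deep networks.

### 3.1 Rank of an attention head

**Theorem 3.1 (Bounded rank).** Let $0<\varepsilon<1/2$. Let $r(\varepsilon)$ be the supremum of the $\varepsilon$-ranks of sliced ReLU attention matrices, over all lengths, queries and keys. Then
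$$\lceil\rho\rceil-1\le r(\varepsilon)\le\lceil\rho\rceil+1,\qquad\text{where}\quad\rho=\frac{\pi}{2\arctan\sqrt{2\varepsilon}}.$$

In particular $r(\varepsilon)=\pi/\sqrt{8\varepsilon}+O(1)$. Numerically, $11\le r(10^{-2})\le13$ and $35\le r(10^{-3})\le37$. The approximation we construct has nonnegative factors. Up to $1\%$, every head is thus a linear attention with 13 nonnegative features, chosen from its keys.

The key step bounds how often the convex function $D$ can bend. Let $\ell_{a,b}$ be the affine function that agrees with $D$ at $a$ and $b$. Call $[a,b]$ *bent* if $\ell_{a,b}(x)\ge(1+2\varepsilon)D(x)$ for some $x\in(a,b)$.

**Lemma 3.2 (Counting bent intervals).** Suppose that the keys are not all equal. In any finite subdivision of $[\min_j k_j,\max_j k_j]$, fewer than $\rho$ intervals are bent.

This is a discrete counterpart of $\int\sqrt{D''/D}\le\pi$, the planar centro-affine isoperimetric inequality (see Lutwak, 1996). We prove it directly.

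*Sketch of proof of Theorem 3.1.* We choose nodes greedily, so that the chords of $D$ stay below $(1+2\varepsilon)D$, and spread every key on its neighbouring nodes. Lemma 3.2 bounds the number of nodes, hence the rank. The lower bound uses keys given by the slopes of a regular polygon, for which the attention matrix can be inverted explicitly. Complete proofs of the theorem and the lemma are in Appendix A.

### 3.2 Other normalizations and kernels

**Proposition 3.3.** For $0<\varepsilon\le1/4$ and $n\ge1/\varepsilon$, the worst-case $\varepsilon$-rank at length $n$ is as follows.

| Head | Entry $A_{ij}$ | Worst-case $\varepsilon$-rank |
|---|---|---|
| ReLU-bump | $\frac1n(1-\lvert q_i-k_j\rvert/b)_+$ | $\Theta(\varepsilon^{-1})$ |
| Simplex-normalized ReLU | $(q_i-k_j)_+/\sum_l(q_i-k_l)_+$ | $\Theta(\varepsilon^{-1}\log(1+\varepsilon n))$ |
| Softmax, $q_i,k_j\in\mathbb R^2$ | $e^{\langle q_i,k_j\rangle}/\sum_le^{\langle q_i,k_l\rangle}$ | $n$ |

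The proof is in Appendix B.

**Remark (Choice of normalization).** A denominator that keeps row sums at most $1$ is at least $\sum_l(q-k_l)_+$. Among such denominators, the simplex normalization therefore has the largest $\varepsilon$-rank, and even this grows only logarithmically in $n$. Suppose the denominator is also unchanged when all scores change sign. It is then at least $\sum_l(k_l-q)_+$ as well, hence at least $D/2$. Every such symmetric normalization has $\varepsilon$-rank at most $r(\varepsilon/2)$.

### 3.3 Sequence-to-sequence mappings under noise

Later layers can amplify small errors, so a rank bound for one head does not by itself limit a deep network. We therefore ask which mappings survive a perturbation of the heads.

**Definition 3.4 (Noise tolerance).** A network is a list of $N$ heads with values in $[-1,1]^d$. At each token, the query, key and value of a head are arbitrary functions of the position, the input symbol, and the outputs of earlier heads at that token. The final output is such a function too. The network solves a task *with tolerance $\varepsilon$* if it remains correct whenever the output of each head at each token is perturbed by at most $\varepsilon$ in the sup norm.

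This covers $L$ layers of $H$ heads, with $N=LH$, any residual width and any positional encoding. The network may depend on the length. In the *copy task*, the input consists of bits $a_1,\dots,a_n$ followed by $n$ blanks, and token $n+i$ must output $a_i$.

**Theorem 3.5 (Noise threshold for copying).** Let $0<\varepsilon<1/2$.

1. A sliced ReLU network that copies with tolerance $\varepsilon$ satisfies
$$n\le CN\big(d\,\varepsilon^{-1/2}+\log n\big).$$
2. One layer of three sliced ReLU heads with $d=1$ copies with tolerance $1/(100n^2)$.
3. One softmax head with $d=1$ and two-dimensional keys copies with tolerance $1/4$.

For fixed $N\ge3$ and $d$, the best tolerance is therefore $\Theta(n^{-2})$. At fixed tolerance and fixed $d$, the network needs $\Omega(n/\log n)$ heads.

The proof, in Appendix C, counts distinguishable outputs, as Jelassi et al. (2024) do for recurrent models. Sliced attention has no finite state to count, and the following lemma takes its place.

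**Lemma 3.6 (Entropy of a head).** Fix queries $q_1,\dots,q_m$ and $0<\varepsilon<1/2$. Consider the vectors $(\mathcal A(q_i))_{i\le m}$ produced by all contexts, of any length, with real keys and values in $[-1,1]^d$. They admit an $\varepsilon$-net in the sup norm of cardinality at most $2^{C(d\varepsilon^{-1/2}+\log m)}$.

## 4 Causal attention in constant memory

For generation, let $\mathcal A_t$, $D_t$ and $R_t$ be the quantities of Section 2 for the first $t$ tokens, centered at their own mean $\bar v_t$. A *cache* is a list of tokens $(\xi,\mu,u)$, each with a key, a positive mass and a value. It answers a query by
$$\widehat{\mathcal A}(q)=\frac{\sum\mu\,(q-\xi)_+(u-\bar u)}{\sum\mu\,|q-\xi|},\qquad\bar u=\frac{\sum\mu u}{\sum\mu}.$$
The nodes of Theorem 3.1 depend on the whole context, and recomputing them as tokens arrive accumulates error. The next result controls this accumulation.

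**Theorem 4.1 (Optimal cache).** For $0<\varepsilon<1/2$, a deterministic one-pass algorithm, working in real arithmetic, maintains $O(\varepsilon^{-1/2})$ cached tokens and auxiliary scalars such that
$$\|\widehat{\mathcal A}_t(q)-\mathcal A_t(q)\|\le\varepsilon R_t\qquad\text{for all }t\ge1,\ q\in\mathbb R.$$
The cached keys are input keys, and the cached values are convex combinations of input values. In the worst case, any cache with this accuracy needs $\Omega(\varepsilon^{-1/2})$ tokens, even if it is built offline.

*Sketch of proof.* We store the tokens in a tree of intervals adapted to a center and a scale, and rebuild the tree when these change. We measure the scale by a moment of order $2/3$. The exponent exceeds $1/2$, so each tree is accurate. It is also below $1$, so the errors of all successive trees are summable, as in Hardy's inequality. The complete proof is in Appendix D.

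## A Proof of Theorem 3.1

Put $\lambda=1+2\varepsilon$ and $\theta=\arctan\sqrt{2\varepsilon}$, so that $\sqrt\lambda\cos\theta=1$ and $\rho=\pi/(2\theta)>2$. Let $k_-$ and $k_+$ be the extreme keys, and let $\Delta=k_+-k_-$. If $\Delta=0$, the matrix has rank at most one. Assume $\Delta>0$. Then $D$ is positive and convex, its slopes lie in $[-n,n]$, and
$$D(k_-)+D(k_+)=n\Delta.\tag{2}$$

### A.1 Proof of Lemma 3.2

For an interval of the subdivision, set
$$E(a,b)=D(b)D'(b^-)-D(a)D'(a^+).$$
When we sum over the intervals, an interior node $p$ contributes $D(p)(D'(p^-)-D'(p^+))\le0$. By (2),
$$\sum E(a,b)\le n\big(D(k_-)+D(k_+)\big)=n^2\Delta.\tag{3}$$

Suppose that $s\ge\rho$ intervals are bent, and set $\omega=\pi/(2s)\le\theta$. We build a path $z:[k_-,k_+]\to\mathbb C$ that turns by $2\omega$ on each of them. For a node $p$, let $\phi(p)$ be $2\omega$ times the number of bent intervals to its left, and put
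$$z(p)=D(p)e^{\mathrm i\phi(p)}.$$
In each bent interval $[a,b]$, choose $x\in(a,b)$ with $\ell_{a,b}(x)\ge\lambda D(x)$, and put
$$z(x)=\sqrt\lambda\,D(x)e^{\mathrm i(\phi(a)+\omega)}.$$
Interpolate linearly between all these points. We claim that $\int_a^b|z'|^2\le E(a,b)$ on every interval of the subdivision.

If $[a,b]$ is not bent, the integral equals $D(b)\kappa-D(a)\kappa$, where $\kappa$ is the slope of $\ell_{a,b}$. The claim follows from $D'(a^+)\le\kappa\le D'(b^-)$.

If $[a,b]$ is bent, the inequality $\sqrt\lambda\cos\omega\ge1$ gives, for $p\in\{a,b\}$,
$$|z(x)-z(p)|^2\le D(p)^2+\lambda D(x)^2-2D(p)D(x).$$
Dividing by $|x-p|$ and adding the two inequalities yields
$$\int_a^b|z'|^2\le D(b)\frac{D(b)-D(x)}{b-x}-D(a)\frac{D(x)-D(a)}{x-a}+\frac{(b-a)D(x)}{(x-a)(b-x)}\big(\lambda D(x)-\ell_{a,b}(x)\big).$$
The last term is nonpositive. By convexity, the first two sum to at most $E(a,b)$. This proves the claim.

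By (3), $\int|z'|^2\le n^2\Delta$. On the other hand, $z$ runs from $D(k_-)$ to $-D(k_+)$, and these points are at distance $n\Delta$ by (2). The path is not affine, because it leaves the real axis in the first bent interval. The Cauchy–Schwarz inequality is therefore strict and gives $\int|z'|^2>n^2\Delta$, a contradiction. ∎

### A.2 Upper bound

Start from $p_0=k_-$. Given $p_i<k_+$, consider
$$b\longmapsto\max_{x\in[p_i,b]}\frac{\ell_{p_i,b}(x)}{D(x)},\qquad p_i<b\le k_+.$$
This function is continuous and tends to $1$ as $b\downarrow p_i$. If its value at $k_+$ is at most $\lambda$, set $p_{i+1}=k_+$ and stop. Otherwise, choose $p_{i+1}<k_+$ where it equals $\lambda$, so that $[p_i,p_{i+1}]$ is bent.

By Lemma 3.2, the second case occurs at most $\lceil\rho\rceil-1$ times. We obtain at most $\lceil\rho\rceil+1$ nodes, and every chord between consecutive nodes lies below $\lambda D$.

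Spread each key $k_j$ on the endpoints $a_j,b_j$ of its interval, with fraction $\tau_j$, and define
$$B_j(q)=\frac{(1-\tau_j)(q-a_j)_++\tau_j(q-b_j)_+}{D(q)}.$$
Each $B_j$ is a nonnegative combination of the functions $(q-p_i)_+/D(q)$. Hence $B=(B_j(q_i))_{i,j}$ has rank at most $\lceil\rho\rceil+1$.

The denominator of the spread keys is $\widehat D=D+2\sum_jG_{a_j,b_j}(k_j,\cdot)$. It is affine between nodes, and equals $D$ at the nodes and outside $[k_-,k_+]$. Thus $\widehat D\le\lambda D$, and
$$\sum_j|B_j(q)-A_j(q)|=\frac{\widehat D(q)-D(q)}{2D(q)}\le\varepsilon.$$

### A.3 Lower bound

Let $m=\lceil\rho\rceil-1\ge2$ and $h=\pi/m$. Since $m<\rho$, we have $\frac12\tan^2(h/2)>\varepsilon$. For $0<\delta<h$, define angles in $(-\pi/2,\pi/2)$ by
$$\alpha_j=-\tfrac\pi2+jh+\delta\quad(0\le j<m),\qquad\beta_i=-\tfrac\pi2+ih-\delta\quad(1\le i\le m).$$
Give the key $\tan\alpha_j$ the mass $\cos\alpha_j$. We have
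$$\cos\alpha_j\,(\tan\beta_i-\tan\alpha_j)=\frac{\sin(\beta_i-\alpha_j)}{\cos\beta_i}.$$
The query $\tan\beta_i$ therefore puts the weight $(\sin(\beta_i-\alpha_j))_+/\sum_l|\sin(\beta_i-\alpha_l)|$ on this key. Since $\sum_{l=0}^{m-1}\sin(lh)=\cot(h/2)$, these weights converge, as $\delta\to0$, to
$$S_{ij}=\tan(h/2)\sin((i-j)h)\,\mathbf 1_{j<i}.$$

Let $y=Su$, and set $y_0=y_{-1}=0$. The three-term recurrence for the sine gives
$$y_{j+1}-2\cos(h)\,y_j+y_{j-1}=2\sin^2(h/2)\,u_j\qquad(0\le j<m).$$
The left side has modulus at most $4\cos^2(h/2)\|y\|_\infty$. Hence, for $u\ne0$,
$$\|Su\|_\infty\ge\tfrac12\tan^2(h/2)\,\|u\|_\infty>\varepsilon\|u\|_\infty.$$
The inequality $\|Su\|_\infty>\varepsilon\|u\|_\infty$ persists for a small $\delta>0$, and then for nearby positive rational masses. Clearing denominators turns these masses into numbers of tokens. Assign the queries $\tan\beta_i$ to $m$ of the tokens and apply Lemma 2.2. This gives $r(\varepsilon)\ge m$. ∎

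## B Proof of Proposition 3.3

**ReLU-bump.** Cut the sorted keys into blocks of $\lceil\varepsilon n/2\rceil$, the last possibly shorter, and replace each key by the first of its block. The rank becomes at most $\lceil2/\varepsilon\rceil$. At most $\varepsilon n/2$ keys move in each block, and the hat function has total variation $2$. Each row therefore changes by at most $\varepsilon$.

Conversely, form groups of $g=\lfloor\varepsilon n\rfloor+1\le2\varepsilon n$ equal keys, far from each other and from the leftover keys. Put one query at each group. Lemma 2.2 applies with $S=(g/n)I$, and there are at least $\lfloor1/(2\varepsilon)\rfloor$ groups.

**Simplex normalization.** For $\varepsilon\le\gamma\le1$, let $n_0=0$ and $n_{i+1}=\lfloor(1+\gamma)n_i\rfloor+1$. At each step, $1+\gamma n_i$ grows by a factor between $1+\gamma/2$ and $1+\gamma$. Thus $\Theta(\gamma^{-1}\log(1+\gamma n))$ terms lie in $[1,n]$.

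For the upper bound, take $\gamma=\varepsilon$. Use as nodes the sorted keys of ranks $n_i\in[1,n]$ and of rank $n$, and spread the other keys. Suppose $q$ lies between the node $a$ of rank $n_i$ and the next node. At most $\varepsilon n_i$ keys lie strictly between these nodes. By (1), the total error in the numerators is at most
$$\varepsilon n_i(q-a)\le\varepsilon\sum_l(q-k_l)_+.$$
For all other queries there is no error.

For the lower bound, take $\gamma=4\varepsilon$, keys $\Lambda^j$ and queries $\Lambda^{n_i+1/2}$. As $\Lambda\to\infty$, row $i$ tends to the uniform average over the first $n_i$ tokens. Use the groups $(n_{i-1},n_i]$. In the limit, $y=Su$ satisfies
$$u_i=\frac{n_iy_i-n_{i-1}y_{i-1}}{n_i-n_{i-1}}.$$
So $\|u\|_\infty\le(1+2/\gamma)\|y\|_\infty$. Since $1+2/\gamma<1/\varepsilon$, Lemma 2.2 applies for large $\Lambda$.

**Softmax.** Take distinct unit vectors $k_j$ and $q_i=\Lambda k_i$. The matrix tends to the identity as $\Lambda\to\infty$, and Lemma 2.2 applies. ∎

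## C Proof of Theorem 3.5

### C.1 Proof of Lemma 3.6

We use the theorem of Bronshtein (1976): for $0<\eta<1$, the nonempty compact convex subsets of the disc of radius $4$ have an $\eta$-net of cardinality at most $2^{C\eta^{-1/2}}$ in Hausdorff distance. This distance equals the uniform distance between support functions on the unit circle.

If all keys are equal, centering makes the output zero, and we add this vector to the net. Otherwise, let $c$ be the mean key and $\sigma=D(c)/n>0$. Put
$$g_j=\frac1n\Big(1,\frac{c-k_j}{\sigma}\Big),\qquad e_\beta=(\sin\beta,\cos\beta).$$
For $q=c+\sigma\tan\beta$ with $|\beta|<\pi/2$, the output is
$$\mathcal A(q)=F(\beta):=\frac{\sum_j\langle g_j,e_\beta\rangle_+(v_j-\bar v)}{\sum_j|\langle g_j,e_\beta\rangle|}.$$
The choice of $c$ and $\sigma$ gives $\sum_j\|g_j\|_2\le2$. With the triangle inequality, it also shows that the denominator is at least
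$$\max(|\sin\beta|,\ \cos\beta-|\sin\beta|)\ge1/\sqrt5.$$

The denominator is the support function of the Minkowski sum $\sum_j[-g_j,g_j]$. Each coordinate of the numerator is a difference of two support functions of sets $\sum_j[0,t_jg_j]$, with $0\le t_j\le2$. These $2d+1$ convex sets lie in the disc of radius $4$. In particular, $F$ is $C$-Lipschitz for the sup norm.

Label the context by two pieces of data:

- a nearest element of Bronshtein's net for each of the $2d+1$ sets;
- the signs of $q_i-c-\sigma\tan\gamma$, for $i\le m$ and all multiples $\gamma$ of $\eta$ in $(-\pi/2,\pi/2)$.

The second item lists the signs of $O(m/\eta)$ affine functions of $(c,\sigma)\in\mathbb R^2$. It therefore takes $O(m^2/\eta^2)$ values.

Two contexts with the same label have functions $F$ within $C\eta$ of each other. They also assign to each $q_i$ angles within $\eta$ of each other. Their outputs thus differ by at most $C\eta$. Take $\eta=\varepsilon/C$ and keep one output vector for each label. The bound follows, since $\log(1/\varepsilon)\le C\varepsilon^{-1/2}$. ∎

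### C.2 Proof of the theorem

*Part 1.* Fix a net from Lemma 3.6 for every list of $n$ queries. We perturb the heads in order. At each head, replace the outputs at the $n$ blank tokens by a nearest element of the net attached to their queries. Leave the other tokens unperturbed. This perturbation is admissible.

By induction, the queries of the blank tokens, and hence the next net, are determined by the net elements already chosen. The final outputs at these tokens are likewise determined by the $N$ choices. They therefore take at most $2^{CN(d\varepsilon^{-1/2}+\log n)}$ values as the input varies. Copying requires $2^n$ values.

*Part 2.* Give token $j\le n$ the key $j$ and the value $a_j$. Give each blank the key $n+1$ and the value $0$. Then $0\le\bar v\le1/2$.

In the three heads, token $n+i$ uses the queries $i-1$, $i$ and $i+1$. The corresponding denominators do not depend on the input and are at most $4n^2$. The token can therefore compute the second difference
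$$(D\mathcal A)(i+1)-2(D\mathcal A)(i)+(D\mathcal A)(i-1)=a_i-\bar v$$
with error at most $16n^2\varepsilon$, which is below $1/4$ for $\varepsilon=1/(100n^2)$. The exact quantity is at least $1/2$ if $a_i=1$ and at most $0$ otherwise. Comparing it with $1/4$ recovers $a_i$.

*Part 3.* Keep the same values and take distinct unit vectors as keys. For large $\Lambda$, the query $\Lambda k_i$ returns $a_i$ up to $1/10$. After a perturbation of size $1/4$, comparison with $1/2$ still recovers $a_i$. ∎

## D Proof of Theorem 4.1

### D.1 Operations on the cache

The algorithm appends each new token as $(k_t,1,v_t)$. It otherwise uses three operations:

- dividing the mass of a token between copies of it;
- spreading a token on two existing keys;
- merging tokens with equal keys, adding their masses and taking the mass-weighted mean of their values.

These preserve $\sum\mu$ and $\sum\mu u$, so $\bar u=\bar v_t$. They also keep all values in the convex hull of the inputs.

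Let $e(q)$ be the sum of $\mu\,G_{a,b}(\xi,q)$ over all spreads performed up to time $t$. By Section 2.3, the cached denominator is $D_t+2e$, and the cached numerator differs from the true one by at most $eR_t$. Since $\|\mathcal A_t\|\le R_t$,
$$\|\widehat{\mathcal A}_t(q)-\mathcal A_t(q)\|\le3R_t\,e(q)/D_t(q)$$
whenever $D_t(q)>0$. It therefore suffices to maintain, for any integer $M\ge1$, a cache of $O(M)$ tokens with
$$e(q)\le CM^{-2}D_t(q)\qquad\text{for all }q.\tag{4}$$
If $D_t(q)=0$, then (4) makes both outputs zero.

### D.2 A tree with fixed center and scale

We use cells of fixed capacity that overflow into their children, a device taken from Andoni et al. (2020). We change their geometry to allow unbounded keys.

Fix $c\in\mathbb R$ and $\sigma,T>0$. Define
$$w(x)=(1+|x-c|/\sigma)^{2/3},\qquad|J|_w=\int_Jw(x)^{-2}\,dx.$$
Each half-line from $c$ has $w$-length $3\sigma$. Partition each into $M$ intervals of equal $w$-length, called root cells. Recursively, each cell is partitioned into two children of half its $w$-length. Only nonempty cells are stored.

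A token $(\xi,\mu,u)$ has *load* $\mu w(\xi)$. A cell is *full* once it has received a total load $T/M$. To insert a token, send it to the shallowest non-full cell containing its key. If it does not fit, divide its mass, fill the cell, and continue with the remainder.

Each cell keeps at most two tokens. It merges equal keys, and when it holds three distinct keys it spreads the middle one on the other two.

**Lemma D.1.** Suppose the total inserted load is at most $2T$. Then the tree holds at most $12M$ tokens, and its spreads contribute at most $6M^{-2}T\sigma w(q)$ to $e(q)$. They do not increase $\sum\mu|\xi-c|^{2/3}$.

*Proof.* At most $2M$ cells are full. Every nonempty cell is a root or a child of a full cell, so at most $6M$ cells are nonempty.

Consider a cell $J$ whose extreme received keys are $a<b$. Its content is the unique measure on $\{a,b\}$ with the received mass and first moment. The increase of the denominator, and hence of $e$, is thus the same as if every received token had been spread directly on $\{a,b\}$.

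Suppose $J$ lies to the right of $c$. For $\xi,q\in[a,b]$, put $y=\min(\xi,q)$. Since $w$ increases on $J$, formula (1) gives
$$G_{a,b}(\xi,q)\le y-a\le w(y)^2\int_a^yw^{-2}\le w(\xi)\,w(q)\,|J|_w.$$
The case of a cell to the left of $c$ is symmetric. Hence $J$ contributes at most $(T/M)\,w(q)|J|_w$, and nothing if $q\notin J$. At depth $l$, only one cell contains $q$, and its $w$-length is $3\sigma2^{-l}/M$. Summing over $l\ge0$ gives the error bound.

The last assertion holds because $|x-c|^{2/3}$ is concave on each half-line from $c$. ∎

### D.3 Changing the center and the scale

*Epoch* $s\ge0$ consists of the times in $[2^s,2^{s+1})$. Put $T_s=2^{s+1}$ and $c_0=k_1$. For $s\ge1$, let $c_s$ be the mean key of epoch $s-1$, obtained from a running sum.

At the start of epoch $s$, set $W=\sum\mu|\xi-c_s|^{2/3}$, the sum running over the cache. When a token with key $k_t$ arrives, proceed as follows.

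1. Add $|k_t-c_s|^{2/3}$ to $W$.
2. If $W=0$, all keys equal $c_s$. Merge them and wait for the next token.
3. Otherwise, let $\sigma$ be the least element of $8^{\mathbb Z}$ with $W\le T_s\sigma^{2/3}$.
4. If the pair $(s,\sigma)$ is new, insert the whole cache and the new token into an empty tree with parameters $(c_s,\sigma,T_s)$. Otherwise, insert only the new token into the current tree.

Spreads never increase the moment of order $2/3$ about $c_s$. So $W$ bounds this moment both for the cache and for the list of tokens inserted into the current tree. Since $w(x)\le1+(|x-c_s|/\sigma)^{2/3}$, the inserted load is at most $T_s+W\sigma^{-2/3}\le2T_s$. Lemma D.1 thus applies to every tree, and the memory is $O(M)$, including during a rebuild.

### D.4 Summing the errors

Fix $t$ and $q$. Let $W_s$ and $\sigma_s$ be the last values reached in epoch $s$ up to time $t$, with $\sigma_s=0$ if $W_s=0$. By minimality, $\sigma_s\le8(W_s/T_s)^{3/2}$.

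The trees of one epoch use distinct powers of $8$, and
$$\sigma w(q)=\sigma^{1/3}(\sigma+|q-c_s|)^{2/3}.$$
Summing Lemma D.1 over these powers, and then over the epochs, gives
$$e(q)\le\frac{12}{M^2}\sum_sT_s\big(\sigma_s+|q-c_s|\big).\tag{5}$$

Let $Z_s=\sum|q-k_j|$, the sum running over the times $j\le t$ of epoch $s$. Then $\sum_{s\ge0}Z_s=D_t(q)$. With the convention $Z_{-1}=Z_0$, the definition of the centers gives
$$|q-c_s|\le2^{1-s}Z_{s-1}.\tag{6}$$
Consequently $\sum_sT_s|q-c_s|\le8D_t(q)$.

It remains to bound the scales. We have $W_0=0$. For $s\ge1$, subadditivity of $x\mapsto x^{2/3}$ gives
$$W_s\le W_{s-1}+2^s|c_s-c_{s-1}|^{2/3}+\sum_j|k_j-c_s|^{2/3},$$
where the sum runs over the at most $2^s$ times $j\le t$ of epoch $s$. Apply the triangle inequality through $q$ to each distance, then use (6) and Hölder's inequality. This yields
$$W_s\le W_{s-1}+C\,2^{s/3}\big(Z_s^{2/3}+Z_{s-1}^{2/3}+Z_{s-2}^{2/3}\big).$$
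Hence $W_s\le C\sum_{r=0}^s2^{r/3}Z_r^{2/3}$. The weights $2^{-(s-r)/3}$ have bounded sum, so Jensen's inequality gives
$$T_s\sigma_s\le C\Big(\sum_{r=0}^s2^{-(s-r)/3}Z_r^{2/3}\Big)^{3/2}\le C\sum_{r=0}^s2^{-(s-r)/3}Z_r.$$
Summing over $s$, we obtain $\sum_sT_s\sigma_s\le CD_t(q)$. With (5), this proves (4). Taking $M=\lceil\sqrt{3C/\varepsilon}\,\rceil$ proves the upper bound.

### D.5 Optimality

Let $n\ge4$ satisfy $4n^2\varepsilon<1$. Set $y_i=(-1)^i/4$ for $2\le i\le n-1$, and $y_i=0$ otherwise. For $1\le j\le n$, take
$$k_j=j,\qquad v_j=y_{j+1}-2y_j+y_{j-1}.$$
Then $\bar v=0$, $R\le1$ and $\mathcal A(i)=y_i/D(i)$, with $D(i)\le n^2$ for $1\le i\le n$.

The numerator of an $\varepsilon$-accurate cache must therefore alternate in sign at $2,\dots,n-1$. It then has at least $n-3$ affine pieces with nonzero slopes of alternating sign. It vanishes to the left of all cached keys, so each of these pieces starts at a different cached key. The cache has at least $n-3$ tokens. Choosing $n$ as large as allowed gives $\Omega(\varepsilon^{-1/2})$. ∎
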